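# Sharp Label Complexity for Active Learning under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many source labels an active learner needs to compete with the best hypothesis of a finite class on an unlabeled, label-shifted target. The existing guarantee, for the MALLS algorithm of Zhao et al. (2021), contains a non-vanishing bias and spends a fixed fraction of the data stream on estimating importance weights. We give an algorithm, RALLS, which uses labels to measure the mistakes of its current hypothesis and obtains the rest from unlabeled data. Its guarantee has no bias term, and its leading label complexity term has no disagreement coefficient. Its leading cost for weight estimation is cubic in the noise rate. Lower bounds show that the resulting rates are minimax optimal up to universal constants at high accuracy, outside a constant-factor window of one parameter.

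## 1 Introduction

**Label Shift** Two domains are related by label shift if they have the same class-conditional distributions but different class frequencies. The target is then the source reweighted by one unknown importance weight $r_y$ per class.

**Active Learning under Label Shift** Suppose that both domains supply unlabeled data, but only source points can be labeled. Labels must then serve two purposes: comparing hypotheses and estimating $r$. Zhao et al. (2021) gave the first guarantees for this problem. Their algorithm, MALLS, draws its queries from a *medial distribution* obtained by filtering the source with a blackbox predictor $h_0$.

**Importance Weighting & Subsampling** Both corrections used by MALLS are costly. Filtering on predicted labels adds a bias proportional to the error of $h_0$. Weighting uses a labeled holdout set of size at least of order $1/\epsilon^2$ for excess error $\epsilon$, even when some hypothesis is perfect. We ask which of these costs are necessary.

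Let $\nu$ bound the best target error in the class $H$, let the weights lie in $[a,W]$, and put $\beta=\min\{1,\nu/a\}$. Let $\sigma$ lower bound the smallest singular value of the confusion matrix of $h_0$.

**Our contributions:**

1. Residual Active Learning under Label Shift (RALLS), a streaming algorithm. With probability $1-\delta$ it returns a member of $H$ with excess target error at most $\epsilon$. Up to terms of lower order in $1/\epsilon$, its label complexity is
$$
O\left(\frac{W\beta\nu}{\epsilon^2}\log\frac{|H|}{\delta}+\frac{W\beta^3}{\sigma^2\epsilon^2}\log\frac1\delta\right). \tag{1}
$$
It does not need to know $\nu$ or $a$, and $a=0$ is allowed.
2. Lower bounds matching the first term of (1), and the second term when $\sigma\le\beta/320$.
3. A variant that removes the second term when $\sigma\ge34\beta$. In this regime, unknown weights change the leading term only by a constant factor.

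## 2 Related Works

**Active Learning** Disagreement-based methods use about $\Theta\nu^2\epsilon^{-2}\log|H|$ labels for small $\epsilon$, where $\Theta$ is the disagreement coefficient (Balcan et al., 2009; Hanneke, 2014). We use their elimination scheme. The lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009) have no factor $\Theta$.

Hanneke (2025) closed this gap for binary classification without shift. His leading term is $\nu^2\epsilon^{-2}(d+\log(1/\delta))$ for VC dimension $d$, and his learner may output a classifier outside $H$. We remove $\Theta$ by a different argument, which is proper and handles multiple classes and label weights. For improper binary learning without shift, we do not improve on his result.

Huang et al. (2015) and Katz-Samuels et al. (2021) choose query distributions subject to variance constraints over hypotheses. We weight such constraints by the observed mistakes of one hypothesis. We satisfy them with a variant of the multiplicative portfolio update of Helmbold et al. (1998), followed by online-to-batch averaging (Cesa-Bianchi et al., 2004).

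**Distribution Shift** Confusion-matrix estimation of $r$ is analyzed by Lipton et al. (2018) and Azizzadenesheli et al. (2019). Li et al. (2026) give tighter confidence regions, and Maity et al. (2020) give nonparametric minimax rates. These works use passive samples. Our estimators apply the classical idea of correcting a prediction by inverse-probability-weighted residuals (Robins et al., 1994), which Zrnic and Candès (2024) use for active inference.

**Active Learning under Distribution Shift** The closest work is Zhao et al. (2021), from which we take the setting and the idea of subsampling by predicted label. Zhang and Zhou (2025) and Guo et al. (2026) allow queries in the domains where the learner is evaluated. We know of no earlier matching bounds for source-only queries under label shift.

## 3 Preliminaries

**Active Learning under Label Shift** The source $P$ and target $Q$ are distributions on $\mathcal X\times[k]$ with
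$$Q(dx,y)=r_y\,P(dx,y),\qquad 0\le a\le r_y\le W.$$
Expectations $\mathbb E$ are under $P$. Thus $\mathbb E r_Y=1$ and $a\le1\le W$. The learner draws unlabeled points from either domain and may request the labels of source points.

The class $H$ is finite with $|H|\ge2$, and $h^*\in H$ minimizes $\mathrm{err}_Q(h)=Q(h(X)\ne Y)$. Fix any $\nu\in[\mathrm{err}_Q(h^*),1]$ and put $\beta=\min\{1,\nu/a\}$, with $\beta=1$ if $a=0$. Then $\nu\le\beta$, and for $t\ge1$,
$$\mathrm{err}_Q(h)\le t\nu\ \Longrightarrow\ \mathrm{err}_P(h)\le t\beta. \tag{2}$$
Throughout, $\epsilon,\delta\in(0,1/2]$.

**Importance Weighting** As in Zhao et al., the learner has a predictor $h_0$ whose confusion matrix $C[i,j]=P(h_0(X)=i,Y=j)$ satisfies $\sigma_{\min}(C)\ge\sigma>0$. The vector $q[i]=Q(h_0(X)=i)$ satisfies $Cr=q$. The learner knows $W$ and $\sigma$.

Let $e_y$ denote a standard basis vector. Since $\sigma\le\|Ce_y\|_2\le P(Y=y)$, we have $k\le1/\sigma$ and $r_y\le1/\sigma$.

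**Disagreement** Let $\mathrm{DIS}(V)$ be the set on which the members of $V$ do not all agree, and let $B(t)=\{h\in H:Q(h\ne h^*)\le t\}$. Errors are measured in the target and queries are made in the source, so we define
$$
\Theta=1\vee\sup_{t\ge2\nu+\epsilon}\frac{P(\mathrm{DIS}(B(t)))}{t},\qquad
\tau=1\vee\sup_{t\ge2\nu+\epsilon}\ \max_{h\in B(t)}\frac{P(h\ne h^*)}{t}.
$$
Since $aP\le Q$ and probabilities are at most one,
$$\tau\le\Theta,\qquad \Theta\nu\le1,\qquad \tau\nu\le\beta. \tag{3}$$

**Conventions** The letter $c$ denotes a sufficiently large universal constant. For $\ell\ge1$, "with confidence $\ell$" means with failure probability $O(e^{-\ell})$. Every sampling step uses fresh data and is analyzed conditionally on earlier steps.

## 4 Medial Distributions

We use one query distribution to estimate weights and another to compare hypotheses. Both are built around a reference classifier $g$. We divide by the known query probabilities, so subsampling creates no bias. The Supplementary Materials contain the full procedures and all proofs.

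**Estimating Weights** The ratio
$$w_i=\frac{Q(g=i)}{P(g=i)}=\mathbb E[r_Y\mid g(X)=i]$$
can be estimated without labels. We query $x$ with probability proportional to $1+w_{g(x)}$, and we use $w_{g(x)}$ as a control variate for $r_Y$. The remaining variance scales with the error of $g$.

**Theorem 1.** *For any classifier $g$ and $\gamma\in(0,1]$, the procedure $\mathrm{Weights}(g,\gamma,\ell)$ returns $\hat r\in[0,W]^k$. With confidence $\ell$, it satisfies $\|\hat r-r\|_2\le\gamma$ and uses*
$$
O\left(W\ell\left[\frac{\mathrm{err}_P(g)+\mathrm{err}_Q(g)}{\sigma^2\gamma^2}+\frac1{\sigma\gamma}+\frac1{\sigma^2}\right]\right)
$$
*labels and $O(W^2(\ell+\log k)/(\sigma\gamma)^2)$ unlabeled points.*

**Comparing Hypotheses** For $g\in V\subseteq H$, write
$$A_h=\{x:h(x)\ne g(x)\},\qquad D=\mathrm{DIS}(V)=\bigcup_{h\in V}A_h,\qquad \rho=\max_{h\in V}P(A_h).$$
Define
$$\psi_h(x,y)=\mathbf 1\{x\in A_h,\ y\ne g(x)\}\,\big(1+\mathbf 1\{y=h(x)\}\big).$$
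On $A_h$, checking the cases $y=g(x)$, $y=h(x)$ and neither shows that $\mathbf 1\{h(x)\ne y\}-\mathbf 1\{g(x)\ne y\}=1-\psi_h(x,y)$. Therefore
$$\Delta(h):=\mathrm{err}_Q(h)-\mathrm{err}_Q(g)=Q(A_h)-\mathbb E[r_Y\psi_h]. \tag{4}$$

The first term needs no labels, and the second involves only the mistakes of $g$. We would therefore like to query where those mistakes occur. It suffices to learn a suitable mixture of the indicators $\mathbf 1_{A_h}$. Every such mixture has mean at most $\rho$, however large $D$ is.

**Theorem 2.** *Let $\hat r\in[0,W]^k$, $\eta\in(0,1]$, $L=\ell+\ln|H|$ and $\mu=\mathbb E[\hat r_Y\mathbf 1\{X\in D,\,Y\ne g(X)\}]$. With confidence $\ell$, the procedure $\mathrm{Compare}(V,g,\hat r,\eta,\ell)$ returns estimates satisfying*
$$|\hat\Delta(h)-\Delta(h)|\le2\eta+\big|\mathbb E[(\hat r_Y-r_Y)\psi_h]\big|\qquad\text{for all }h\in V,$$
*and uses*
$$O\left(L\left[\frac{W\mu\rho}{\eta^2}+\frac{W P(D)}{\eta}+1\right]\right)$$
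*labels and $O(W(1+\mu)L/\eta^2)$ unlabeled points.*

## 5 Streaming RALLS

**Proposed Algorithm** RALLS halves its excess error in each round. By Theorem 2, a round at accuracy $\eta$ needs the weights only to accuracy $\eta/\rho$.

> **Algorithm 1 (RALLS).** Set $V_0=H$ and $J=\lceil\log_2(1/\epsilon)\rceil$. For $j=1,\dots,J$:
>
> 1. Set $\epsilon_j=2^{-j}$, $\eta=\epsilon_j/16$, $\ell_j=\ln(c/\delta)+J-j+1$ and $L_j=\ell_j+\ln|H|$. Pick any $g\in V_{j-1}$.
> 2. Draw $\lceil2L_j/\eta\rceil$ unlabeled source points, with empirical distribution $\hat P$. Set $\hat\rho=\eta+2\max_{h\in V_{j-1}}\hat P(A_h)$.
> 3. Compute $\hat r=\mathrm{Weights}(g,\eta/\hat\rho,\ell_j)$.
> 4. Compute $\hat\Delta=\mathrm{Compare}(V_{j-1},g,\hat r,\eta,\ell_j)$.
> 5. Set $V_j=\{h\in V_{j-1}:\hat\Delta(h)\le\min_{h'\in V_{j-1}}\hat\Delta(h')+8\eta\}$.
>
> Return any $\hat h\in V_J$.

**Theoretical Analysis** We state the generalization guarantee first and the label complexity second.

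**Theorem 3.** *With probability at least $1-\delta$, we have $h^*\in V_J$ and*
$$\mathrm{err}_Q(h)\le\mathrm{err}_Q(h^*)+\epsilon\qquad\text{for all }h\in V_J,$$
*and the number of unlabeled points drawn from the two domains is*
$$O\left(\frac{W}{\epsilon^2}\log\frac{|H|}{\delta}+\frac{W^2}{\sigma^2\epsilon^2}\log\frac k\delta\right).$$

**Theorem 4.** *On the same event, RALLS queries at most*
$$
O\left(\frac{W\tau\nu^2}{\epsilon^2}\log\frac{|H|}{\delta}+\frac{W\beta(\tau\nu)^2}{\sigma^2\epsilon^2}\log\frac1\delta\right)
+\tilde O\left(W\Big(\Theta\log|H|+\frac\tau\sigma\Big)\Big(1+\frac\nu\epsilon\Big)+\frac{W\tau^2}{\sigma^2}\right)
$$
*labels, where $\tilde O$ hides only powers of $\log(1/(\epsilon\delta))$. By (3), the first expression is at most (1).*

**Comparison with MALLS** The error bound in Theorem 2 of Zhao et al. includes the bias $(1+1/\sigma)\|r\|_\infty$ times a weighted error of $h_0$. Theorem 3 has no such term.

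To compare label counts, we switch off their subsampling and disregard this bias. Put $G=1+\|r-\mathbf 1\|_2^2$, and take $\nu=\mathrm{err}_Q(h^*)$ and $W=\|r\|_\infty\le2G$. Omitting logarithms other than $\log|H|$, the leading costs at accuracy $\epsilon$ are as follows.

| | Comparing hypotheses | Estimating weights |
|---|---|---|
| MALLS | $G\,\Theta\nu\log\lvert H\rvert/\epsilon^2$ | $G/(\sigma^2\epsilon^2)$ |
| RALLS | $W\tau\nu^2\log\lvert H\rvert/\epsilon^2$ | $W\beta(\tau\nu)^2/(\sigma^2\epsilon^2)$ |

Their constant $C_0$ is printed with $1/\sigma$. The table uses $1/\sigma^2$, which is what the deviation bound in their supplement requires. Theorem 6 below shows that this power is unavoidable.

If $\nu=0$ and $\Theta$ is bounded, RALLS needs only polylogarithmically many labels in $1/\epsilon$, including those spent on weights.

If there is no shift, Step 3 can be replaced by $\hat r=\mathbf 1$. This gives a proper multiclass learner with label complexity
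$$O\big(\nu^2\epsilon^{-2}\log(|H|/\delta)\big)+\tilde O\big(\Theta(1+\nu/\epsilon)\log|H|\big).$$

## 6 Minimax Label Complexity

**Frequent Classes** When every class is more frequent than the noise, the learned hypothesis can replace the blackbox after an initial phase.

**Theorem 5.** *Suppose that $a$ and $\nu$ are known, that $\epsilon\le\nu$, and that $P(Y=y)\ge34\beta$ for all $y$. The last condition holds if $\sigma\ge34\beta$. Then a proper learner achieves excess target error at most $\epsilon$, with probability at least $1-\delta$, using*
$$O\left(\frac{W\beta\nu}{\epsilon^2}\log\frac{k|H|}{\delta}\right)+\frac{K_0}{\epsilon}$$
*labels. Here $K_0$ is polynomial in $W$, $1/\nu$, $1/\sigma$ and $\log(|H|/\delta)$.*

**Lower Bounds** Consider all problems with parameters $(a,W,\nu,\sigma)$ and with $|H|,k\le m$. Let $\Lambda$ be the smallest label budget with which some learner achieves excess target error at most $\epsilon$, with probability at least $1-\delta$, on each of them. The learner may be improper and may use unlimited unlabeled data. We assume
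$$m\ge4,\quad W\ge2,\quad 0\le a\le\tfrac14,\quad 0<\nu\le\tfrac14,\quad \sigma\le\tfrac1{160W},\quad \delta\le\tfrac18,\quad \epsilon\le\tfrac\nu{16}. \tag{5}$$
A restriction of the form $\sigma=O(1/W)$ is natural, because $r_y\le1/\sigma$ always holds.

**Theorem 6.** *Under (5),*

*(i) $\Lambda=\Omega\big(W\beta\nu\,\epsilon^{-2}\log(m/\delta)\big)$, even if $r$ is known;*

*(ii) if $\sigma\le\beta/320$, then $\Lambda=\Omega\big(W\beta^3\sigma^{-2}\epsilon^{-2}\log(1/\delta)\big)$, even if $|H|=2$.*

By (3), the lower-order terms in Theorems 4 and 5 are $o(\epsilon^{-2})$ uniformly over these problems. Stopping each algorithm at its stated budget gives the following.

**Corollary 7.** *Under (5), for all $\epsilon$ below a threshold depending on the other parameters, and up to universal constants,*
$$
\Lambda\asymp\begin{cases}
\dfrac{W\beta\nu}{\epsilon^2}\log\dfrac m\delta+\dfrac{W\beta^3}{\sigma^2\epsilon^2}\log\dfrac1\delta,&\sigma\le\beta/320,\\[3mm]
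\dfrac{W\beta\nu}{\epsilon^2}\log\dfrac m\delta,&\sigma\ge34\beta.
\end{cases}
$$

For example, fix $a>0$, $W$, $m$ and $\delta$, and let $\nu$ be small. The label complexity drops from order $\nu/\epsilon^2$ to order $\nu^2/\epsilon^2$ as $\sigma$ crosses a constant-factor window around $\beta$.

**Proper Learning** A proper learner cannot avoid the lower-order term $\Theta\nu/\epsilon$ in Theorem 4.

**Proposition 8.** *Let $2\le s\le1/\nu$ be an integer and let $\epsilon\le\nu/4$. There is a family of binary problems without shift, with $|H|=s$, best error at most $\nu$ and $\Theta\le s$, on which every proper learner with success probability $3/4$ needs at least $s\nu/(8\epsilon)$ labels.*

## 7 Conclusion

Active learning under label shift needs neither a biased filter nor a holdout set proportional to the stream. Unknown weights affect the leading minimax rate only when some class is about as rare as the noise, or rarer.

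Our results are statistical: RALLS enumerates a finite class, and we report no experiments. We leave open the exact rate for $\beta/320<\sigma<34\beta$, the optimal lower-order terms, and sharp bounds for infinite classes.

# Supplementary Materials

## 8 Proofs

We use three standard concentration facts.

**(F1)** Let $Z_t\in[0,1]$, $t\le n$, be adapted, with conditional means $\mu_t$. Each of
$$\textstyle\sum_t Z_t\le2\sum_t\mu_t+\ell,\qquad \sum_t\mu_t\le2\sum_tZ_t+2\ell$$
fails with probability at most $e^{-\ell}$. Indeed, the conditional means of $e^{Z_t}$ and $e^{-Z_t}$ are at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$, and Markov's inequality applies. We also use (F1) to turn expected query counts into high-probability counts.

**(F2)** Let $\bar Z$ be the average of $\lceil2R\ell/t\rceil$ independent copies of $Z\in[0,R]$. We call $u=2\bar Z+t$ an *upper estimate of $\mathbb EZ$ at resolution $t$*. By (F1), with confidence $\ell$,
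$$\max\{\mathbb EZ,t\}\le u\le4\mathbb EZ+2t.$$

**(F3)** Let $Z$ be a Euclidean vector with $\|Z\|\le R$ and $\mathbb E\|Z\|^2\le v$. With confidence $\ell$, the average of $n\ge8\ell(v/t^2+R/t)$ independent copies is within $t$ of $\mathbb EZ$.

This follows from Bernstein's inequality in Hilbert space (Pinelis, 1994). That inequality says that a sum of independent centered vectors, with norms at most $A$ and total second moment at most $B$, has norm at least $x$ with probability at most $2\exp(-x^2/(2B+2Ax/3))$.

### 8.1 Proof of Theorem 1

Given $f:\mathcal X\to[0,W]$ and $b\in(0,1]$, define $\mathrm{Solve}(f,b,\gamma)$ as follows. Draw $N=\lceil cW^2\ell/(\sigma\gamma)^2\rceil$ points from each domain. Query each source point $x$ with probability
$$p(x)=\frac{b\,(1+f(x))}{2W}\le1,$$
and let $\xi$ be the query indicator. Form the averages
$$\hat C=\frac1N\sum\frac{\xi}{p(X)}e_{h_0(X)}e_Y^\top,\qquad \hat d=\frac1N\sum\Big(\frac{\xi}{p(X)}-1\Big)f(X)\,e_{h_0(X)}.$$
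Let $\hat q$ be the target average of $e_{h_0(X)}$. Return $\hat C^{-1}(\hat q+\hat d)$ clipped to $[0,W]^k$, or $\mathbf 1$ if $\hat C$ is singular.

Write
$$\mathcal V(f)=\mathbb E\,\frac{(r_Y-f(X))^2}{1+f(X)}.$$

**Lemma 1.** *Suppose that $b\ge\gamma\max\{\sigma,\gamma\}$, $\mathcal V(f)\le9Wb$ and $\mathbb Ef\le3$. With confidence $\ell$, Solve has $\ell_2$ error at most $\gamma$ and uses $O(Wb\ell/(\sigma\gamma)^2)$ labels.*

*Proof.* The summands of $\hat C$ have mean $C$. Their Frobenius norms and second moments are at most $2W/b\le2W/\gamma^2$. By (F3), $\|\hat C-C\|_F\le\sigma/2$, so $\|\hat C^{-1}\|_{\rm op}\le2/\sigma$.

The vector $\hat Cr-\hat d$ is an average of copies of
$$Z=e_{h_0(X)}\Big(f(X)+\frac\xi{p(X)}\big(r_Y-f(X)\big)\Big).$$
Here $\mathbb EZ=q$ and $\|Z\|\le W+2W^2/b\le3W^2/(\sigma\gamma)$. Moreover,
$$\mathbb E\|Z\|^2=\mathbb Er_Y^2+\mathbb E\big[(1/p-1)(r_Y-f)^2\big]\le W+\frac{2W}{b}\mathcal V(f)\le19W^2.$$
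By (F3), both $\hat Cr-\hat d$ and $\hat q$ are within $\sigma\gamma/4$ of $q$. Hence
$$\|\hat C^{-1}(\hat q+\hat d)-r\|_2\le\frac2\sigma\cdot\frac{\sigma\gamma}2=\gamma,$$
and clipping cannot increase the error.

By (F1), the number of labels is at most $2N\,\mathbb Ep+\ell\le4Nb/W+\ell$. This has the stated order because $b\ge\gamma^2$. ∎

Write $\mathcal E=\mathrm{err}_P(g)+\mathrm{err}_Q(g)\le2$.

**Lemma 2.** *From $O(kW(\ell+\ln k)/(\sigma\gamma))$ unlabeled points, one can construct $f:\mathcal X\to[0,W]$ such that, with confidence $\ell$, $\mathbb Ef\le3$ and $\mathcal V(f)\le4W\mathcal E+W\sigma\gamma$.*

*Proof.* Let $\pi_i=P(g=i)$, $\chi_i=Q(g=i)$ and $w_i=\chi_i/\pi_i\le W$, ignoring indices with $\pi_i=0$. Put
$$v_i=\frac{\mathbb E[(r_Y-w_i)^2;\,g=i]}{1+w_i}.$$
We first show that $\sum_iv_i\le2W\mathcal E$.

Suppose $P(Y\ne i\mid g=i)>1/2$. The numerator of $v_i$ is at most $\mathbb E[r_Y^2;g=i]\le Ww_i\pi_i$. Hence $v_i\le W\pi_i\le2W\,P(g=i,Y\ne i)$.

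Otherwise $r_i\le2w_i$. The conditional mean minimizes squared error, so the numerator is at most
$$\mathbb E[(r_Y-r_i)^2;\,g=i]\le W\,\mathbb E[r_Y+r_i;\,g=i,Y\ne i].$$
Hence $v_i\le W\,Q(g=i,Y\ne i)+2W\,P(g=i,Y\ne i)$. Summing over $i$ proves the claim.

Next set $\theta=\sigma\gamma/(kW)$. Let $\hat\pi_i,\hat\chi_i$ be empirical frequencies from $\lceil c(\ell+\ln k)/\theta\rceil$ points per domain. Set $\hat w_i=\min\{W,\hat\chi_i/\hat\pi_i\}$, with $\hat w_i=0$ if $\hat\pi_i=0$, and let $f(x)=\hat w_{g(x)}$.

For indices with $\pi_i\ge\theta$, put $\zeta_i=\frac18\sqrt{\theta/\pi_i}$. By (F3) and a union bound, all of them satisfy
$$|\hat\pi_i-\pi_i|\le\zeta_i\pi_i,\qquad |\hat\chi_i-\chi_i|\le\zeta_i(\pi_i+\chi_i).$$
It follows that $|\hat w_i-w_i|\le4\zeta_i(1+w_i)\le(1+w_i)/2$. Such an index contributes
$$\frac{(1+w_i)v_i+\pi_i(\hat w_i-w_i)^2}{1+\hat w_i}\le2v_i+\theta W$$
to $\mathcal V(f)$, and at most $(\pi_i+3\chi_i)/2$ to $\mathbb Ef$.

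An index with $\pi_i<\theta$ contributes at most $\theta W^2$ to $\mathcal V(f)$ and $\theta W$ to $\mathbb Ef$. Summing, and using $k\theta W=\sigma\gamma\le1$, gives both bounds. ∎

We can now define Weights. Put $t=\gamma\max\{\sigma,\gamma\}\le1$.

1. Compute $\tilde r=\mathrm{Solve}(0,1,1)$. Since $\mathcal V(0)\le W$, Lemma 1 gives $\|\tilde r-r\|_\infty\le1$ with $O(W\ell/\sigma^2)$ labels.
2. The variable $(2+\tilde r_Y)\mathbf 1\{Y\ne g(X)\}$ lies in $[0,3W]$ and has mean in $[\mathcal E,3\mathcal E]$. Form an upper estimate $u$ of this mean at resolution $t$, using $O(W\ell/(\sigma\gamma))$ labels. Set $b=\min\{1,u\}$. Then $\mathcal E\le2b$ and $t\le b\le12\mathcal E+2t$.
3. Construct $f$ by Lemma 2 and return $\mathrm{Solve}(f,b,\gamma)$.

In the last step $\mathcal V(f)\le8Wb+Wb$, so Lemma 1 applies. The label bound follows from $t/(\sigma\gamma)^2\le1/(\sigma\gamma)+1/\sigma^2$. The unlabeled bound follows from $k\le1/\sigma$. ∎

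### 8.2 Proof of Theorem 2

Let $s(x,y)=\hat r_y\mathbf 1\{x\in D,\,y\ne g(x)\}\in[0,W]$, so that $\mathbb Es=\mu$. Evaluating $s$ requires a label only on $D$. We apply (F1)–(F3) with $L$ in place of $\ell$, which pays for union bounds over $V$. Compare has three steps.

1. Form an upper estimate $u$ of $\mu$ at resolution $\eta$. Set $\alpha=\eta/u\le1$.
2. Set $v_1(h)=1$ for $h\in V$. For $t=1,\dots,T=\lceil WL/\eta\rceil$, draw a source point $X_t$, query it if it lies in $D$, and compute
$$
\lambda_t(x)=\alpha+\frac{\sum_hv_t(h)\mathbf 1_{A_h}(x)}{\sum_hv_t(h)},\qquad
z_t(h)=\frac{\alpha\,s(X_t,Y_t)\mathbf 1_{A_h}(X_t)}{W\lambda_t(X_t)}\in[0,1].
$$
Update $v_{t+1}(h)=v_t(h)(1+z_t(h))$. At the end, put $p(x)=\frac{\mathbf 1_D(x)}{2T}\sum_t\lambda_t(x)\le1$.
3. Draw $N=\lceil1200WuL/\eta^2\rceil$ source points and query each with probability $p(X)$, with query indicator $\xi$. Draw $\lceil L/\eta^2\rceil$ target points, with empirical distribution $\hat Q$. Return
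$$\hat\Delta(h)=\hat Q(A_h)-\frac1N\sum\frac\xi{p(X)}\hat r_Y\psi_h(X,Y),$$
where unqueried points contribute zero.

**Lemma 3.** *We have $p\ge\alpha/2$ on $D$ and $\mathbb Ep\le(\alpha P(D)+\rho)/2$. With confidence $\ell$,*
$$\mathbb E\big[s\,\mathbf 1_{A_h}/p\big]\le36u\qquad\text{for all }h\in V.$$

*Proof.* The first two claims follow from the form of $\lambda_t$.

For the third, write $s_t=s(X_t,Y_t)$. By the definition of $\lambda_t$, the $v_t$-weighted average of $z_t(h)$ is at most $\alpha s_t/W$. Thus
$$\ln\sum_hv_{T+1}(h)\le\ln|V|+\frac\alpha W\sum_ts_t.$$
By (F1), $\sum_ts_t/W\le2Tu/W+L$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, every $h\in V$ satisfies
$$\sum_tz_t(h)\le2\ln v_{T+1}(h)\le4L+\frac{4\alpha Tu}W.$$

The function $\lambda_t$ depends only on earlier draws. So the conditional mean of $z_t(h)$ is $(\alpha/W)\,\mathbb E[s\mathbf 1_{A_h}/\lambda_t]$, where the expectation is over a fresh point. Applying (F1) again,
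$$\frac1T\sum_t\mathbb E\big[s\mathbf 1_{A_h}/\lambda_t\big]\le8u+\frac{10WL}{\alpha T}\le18u.$$
Convexity of $x\mapsto1/x$ completes the proof. ∎

The variable $Z_h=\xi\hat r_Y\psi_h/p$ has mean $\mathbb E[\hat r_Y\psi_h]$. Since $(\hat r_Y\psi_h)^2\le4Ws\mathbf 1_{A_h}$, Lemma 3 gives
$$0\le Z_h\le\frac{4W}\alpha=\frac{4Wu}\eta,\qquad \mathbb EZ_h^2\le144Wu.$$
By (F3), the average of each $Z_h$ is within $\eta$ of its mean. Hoeffding's inequality gives $|\hat Q(A_h)-Q(A_h)|\le\eta$ for all $h\in V$. The accuracy claim now follows from (4).

Steps 1 and 2 draw $O(WL/\eta)$ points and query only those in $D$. Step 3 makes at most $N(\alpha P(D)+\rho)/2$ queries in expectation. We have $N\alpha=O(WL/\eta)$, $u\le4\mu+2\eta$ and $\rho\le P(D)$. Together with (F1), these give the label bound. Adding the sample sizes gives the unlabeled bound. ∎

### 8.3 Proofs of Theorems 3 and 4

We show by induction that $h^*\in V_j$ and that every member of $V_j$ has excess target error at most $\epsilon_j$. This holds for $j=0$ with $\epsilon_0=1$. Round $j$ fails with probability $O(e^{-\ell_j})$, and these probabilities sum to at most $\delta$ for large enough $c$.

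Consider round $j$ and write $\gamma=\eta/\hat\rho$. By (F2) and a union bound,
$$\max\{\rho,\eta\}\le\hat\rho\le4\rho+2\eta.$$
Thus $\gamma\le1$ and $\gamma\rho\le\eta$. By Theorem 1,
$$\big|\mathbb E[(\hat r_Y-r_Y)\psi_h]\big|\le2\gamma P(A_h)\le2\eta.$$
Theorem 2 then gives $|\hat\Delta-\Delta|\le4\eta$ on $V_{j-1}$. So $h^*$ survives, and every survivor has excess error at most $16\eta=\epsilon_j$. This completes the induction.

For the sample counts, note that
$$\sum_{j\le J}\ell_j\,\epsilon_j^{-2}=O\big(\epsilon^{-2}\log(1/\delta)\big). \tag{6}$$
In each round, $1/\gamma=O(1/\eta)$ and $\mu\le\mathrm{err}_Q(g)+\gamma P(D)\le2$. Summing the unlabeled bounds of Theorems 1 and 2 proves Theorem 3.

To count labels, put $t_j=2\nu+2\epsilon_j\ge2\nu+\epsilon$ and $m_j=1+\nu/\epsilon_j$. Every $h\in V_{j-1}$ satisfies $Q(h\ne h^*)\le\mathrm{err}_Q(h)+\mathrm{err}_Q(h^*)\le t_j$. Therefore
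$$P(D)\le\Theta t_j,\qquad\rho\le2\tau t_j,\qquad1/\gamma=O(\tau m_j),\qquad\mu\rho\le t_j\rho+\eta P(D).$$
With $\mathcal E_j=\mathrm{err}_P(g)+\mathrm{err}_Q(g)$, the number of labels in round $j$ is
$$
O\left(WL_j\big(\tau m_j^2+\Theta m_j\big)+W\ell_j\Big(\frac{\mathcal E_j\tau^2m_j^2}{\sigma^2}+\frac{\tau m_j}\sigma+\frac1{\sigma^2}\Big)\right).
$$

If $\epsilon_j>\nu$, then $m_j\le2$ and $\mathcal E_j\le2$. All such rounds fit within the $\tilde O$ term of Theorem 4.

If $\epsilon_j\le\nu$, then $m_j\le2\nu/\epsilon_j$ and $\mathrm{err}_Q(g)\le3\nu$, so $\mathcal E_j\le6\beta$ by (2). By (6), the two terms containing $m_j^2$ sum to the leading expression of Theorem 4. The other terms fit within the $\tilde O$ term. ∎

### 8.4 Proof of Theorem 5

The hypothesis forces $\beta=\nu/a<1$. Put
$$\kappa=\frac Wa=\frac{W\beta}\nu,\qquad \ell=\ln\frac{ck}\delta,\qquad \eta=\frac\epsilon{16},\qquad \gamma=\frac\eta{8\nu}.$$

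*Initial phase.* Run RALLS with accuracy $\nu$ and failure probability $\delta/2$. Let $V$ be its final set and pick $g\in V$. Then $h^*\in V$, and all members of $V$ have target error at most $2\nu$ and source error at most $2\beta$. Hence $\rho\le4\beta$ and $P(g=i)\ge32\beta$ for all $i$. Also compute $\tilde r=\mathrm{Weights}(g,a/2,\ell)$, so that $\tilde r_y/r_y\in[1/2,3/2]$.

Under $P(\cdot\mid g=i)$, let
$$S_i=\mathbf 1\{Y\ne i\}\,(1+r_Y/r_i)\in[0,2\kappa],$$
and let $s_i$ be its mean. Then
$$\sum_is_i\le\frac{\mathrm{err}_P(g)+\mathrm{err}_Q(g)/a}{32\beta}\le\frac18.$$
Define $\tilde S_i$ in the same way from $\tilde r$, so that $S_i\le3\tilde S_i\le9S_i$. We can sample from $P(\cdot\mid g=i)$ by discarding unlabeled points. Form an upper estimate $u_i$ of the mean of $3\tilde S_i$ at resolution $1/k$. Then $s_i\le u_i\le36s_i+2/k$, so $\sum_iu_i\le7$.

The label cost so far does not depend on $\epsilon$. It is polynomial in the stated parameters, by (3) and because $a\ge\nu$ and $k\le1/\sigma$.

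*Relative accuracy of the weights.* For each $i$, label
$$n_i=\big\lceil16\kappa\ell\,(u_i/\gamma^2+1/\gamma)\big\rceil$$
points from $P(\cdot\mid g=i)$, and let $\hat M[i,y]$ be the frequency of label $y$ among them. Using unlabeled data only, compute $\hat w_i$ within $\gamma a$ of $w_i=Q(g=i)/P(g=i)$. This is possible by Hoeffding's inequality, since $P(g=i)\ge32\beta$. Let $\hat r$ be $\hat M^{-1}\hat w$ clipped to $[0,W]^k$.

Both $S_i$ and $r_Y/r_i-1$ are bounded in absolute value by $S_i$, so their second moments are at most $2\kappa s_i$. By (F3), their empirical means have error at most $\gamma$. For the second variable this says $|(\hat Mr)_i-w_i|\le\gamma r_i$.

Let $R=\mathrm{diag}(r)$ and $K=R^{-1}\hat MR$. The $\ell_1$ norm of row $i$ of $K-I$ equals the empirical mean of $S_i$, which is at most $1/8+\gamma\le1/2$. So $K$ is invertible and $\|K^{-1}\|_{\infty\to\infty}\le2$. Therefore
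$$\|R^{-1}(\hat M^{-1}\hat w-r)\|_\infty=\|K^{-1}R^{-1}(\hat w-\hat Mr)\|_\infty\le4\gamma,$$
and $|\hat r_y-r_y|\le4\gamma r_y$ for every $y$.

*Final comparison.* Return the minimizer of $\mathrm{Compare}(V,g,\hat r,\eta,\ell)$. We have $\mu\le3\nu$ and
$$\big|\mathbb E[(\hat r_Y-r_Y)\psi_h]\big|\le8\gamma\,\mathrm{err}_Q(g)\le2\eta.$$
By Theorem 2, the minimizer has excess error at most $8\eta\le\epsilon$. The steps after RALLS fail with total probability $O(ke^{-\ell})\le\delta/2$.

The $\epsilon^{-2}$ terms in $\sum_in_i$ and in the cost of Compare are both $O(W\beta\nu\,\epsilon^{-2}\log(k|H|/\delta))$. All other terms are covered by $K_0/\epsilon$. ∎

### 8.5 Proof of Theorem 6

We strengthen the learner by giving it both feature marginals and letting it request an independent label from $P(\cdot\mid x)$ at any $x$. In each family below, $H$, $h_0$ and the feature marginals are the same for all instances.

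If every query has KL divergence at most $K$ between two instances, the chain rule bounds the divergence of an $n$-query transcript by $nK$. We use $\mathrm{KL}\le\chi^2$ and the Bretagnolle–Huber inequality $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Tsybakov, 2009, Chapter 2). If no output succeeds on both instances, the latter gives
$$nK\ge\ln\frac1{4\delta}\ge\max\Big\{\ln2,\ \tfrac13\ln\frac1\delta\Big\}. \tag{7}$$

Put
$$a'=\nu/\beta=\max\{a,\nu\}\le\tfrac14,\qquad\zeta=8\epsilon/\nu\le\tfrac12,\qquad\phi=\tfrac1{8W}.$$
Both families have four classes. Classes 1–3 will have total source mass $P_0\le1/2$ and total target mass $Q_0\le1/2$, neither depending on the instance. Class 4 sits alone on a point $x_4$, with source mass $1-P_0$ and weight
$$r_4=\frac{1-Q_0}{1-P_0}\in[1/2,2]\subseteq[a,W].$$
This normalizes both distributions.

**Part (i).** We dilute the usual hypercube construction (Beygelzimer et al., 2009) with a class of low weight. Let $d=\lfloor\log_2m\rfloor$ and $(r_1,r_2,r_3)=(W,W,a')$. For $y\le3$, a point $x_y$ has source mass $\phi$ and label $y$. For $\omega\in\{\pm1\}^d$, further points $z_1,\dots,z_d$ have masses
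$$P(z_i,1)=\frac{\nu(1+\omega_i\zeta)}{4Wd},\qquad P(z_i,2)=\frac{\nu(1-\omega_i\zeta)}{4Wd},\qquad P(z_i,3)=\frac\beta{8d}.$$
Then $P_0=\nu/(2W)+\beta/8+3\phi\le1/2$ and $Q_0=5\nu/8+1/4+a'\phi\le1/2$. Neither feature marginal depends on $\omega$.

*Conditioning.* Set $h_0(x_y)=y$ and $h_0(z_i)=4$. Suppose $\|Cv\|_2\le1$. The first three rows give $|v_y|\le1/\phi$ for $y\le3$, and the last row gives $|v_4|\le2+1/\phi\le2/\phi$. Thus $\sigma_{\min}(C)\ge\phi/3\ge\sigma$.

*Errors.* Let $H$ consist of the $2^d$ classifiers with $h(x_y)=y$ and $h(z_i)\in\{1,2\}$. The target masses at $z_i$ are $\nu(1\pm\zeta)/(4d)$ and $\nu/(8d)$. So $H$ contains the target Bayes classifier, whose error is at most $3\nu/8$. Any other prediction at $z_i$ costs at least $\nu\zeta/(2d)=4\epsilon/d$. A successful output must therefore recover at least $3d/4$ coordinates of $\omega$.

*Information.* Allow also the reference instance $\omega=0$. Between any two of these instances, a query has divergence at most
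$$\frac{8d}\beta\cdot2\cdot\frac{(\zeta\nu/(2Wd))^2}{\nu/(8Wd)}=\frac{32\zeta^2\nu}{W\beta}=:K=O\Big(\frac{\epsilon^2}{W\beta\nu}\Big).$$
The instances $\omega=\pm\mathbf 1$ give (7).

Now draw $\omega$ uniformly. If labels come from the reference instance, the output is independent of $\omega$. By Hoeffding's inequality it then recovers $3d/4$ coordinates with probability at most $e^{-d/8}$. If labels come from instance $\omega$, it does so with probability at least $3/4$. Data processing gives $nK\ge3d/32-\ln2$. Together with (7), this yields $nK=\Omega(d+\log(1/\delta))$, which proves (i).

**Part (ii).** We change the weights and hide the change from the unlabeled data by a much smaller change in the source labels. Put
$$b=\frac\beta{16},\qquad s=5\sigma,\qquad\lambda=2a',\qquad\kappa=\frac{\lambda\zeta s}{W-\lambda}.$$
The assumptions give $s\le\min\{b,\phi\}/4$, $\kappa\le s/6$ and $\lambda b=\nu/8$.

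The domain is $\{x_1,\dots,x_4\}$ and $h_0(x_i)=i$, so $C$ is the table of source masses. For $\omega\in\{\pm1\}$, let
$$
C=\begin{pmatrix}b&b&0&0\\ b+s+\omega\kappa&b-s+\omega\kappa&\phi-2\omega\kappa&0\\0&0&\phi&0\\0&0&0&1-P_0\end{pmatrix},\qquad
r=\begin{pmatrix}\lambda(1+\omega\zeta)\\\lambda(1-\omega\zeta)\\W\\r_4\end{pmatrix}.
$$
All weights lie in $[a,W]$.

*Marginals.* The row sums do not depend on $\omega$. Neither does $Cr$, because its first entry is $2\lambda b$ and its second is
$$2\lambda b+W\phi+2\omega\big(\lambda\zeta s-(W-\lambda)\kappa\big)=2\lambda b+W\phi.$$
Also $P_0=4b+2\phi\le1/2$ and $Q_0=\nu/2+1/4\le1/2$.

*Conditioning.* Suppose $\|Cv\|_2\le1$. Rows 1, 3 and 4 give $|v_1+v_2|\le1/b$, $|v_3|\le1/\phi$ and $|v_4|\le2$. Row 2 then gives
$$s|v_1-v_2|\le1+\frac{b+\kappa}b+\frac{\phi+2\kappa}\phi\le5.$$
Hence $|v_1|,|v_2|\le3/s$ and $|v_3|,|v_4|\le1/s$. So $\|v\|_2\le5/s$, and $\sigma_{\min}(C)\ge s/5=\sigma$.

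*Errors.* Let $H$ contain the two classifiers that predict $(1,3,3,4)$ and $(2,3,3,4)$ on $(x_1,\dots,x_4)$. At $x_2$, classes 1 and 2 each have target mass at most $\frac32\lambda(b+s+\kappa)\le\nu/4\le1/16$, while class 3 has target mass at least $1/16$. So $H$ contains the target Bayes classifier, whose error is at most $\nu/8+\nu/2\le\nu$.

The Bayes prediction at $x_1$ depends on $\omega$, and any other prediction there costs at least $2\lambda b\zeta=2\epsilon$. Thus no output succeeds on both instances.

*Information.* Only queries at $x_2$ distinguish the instances. Their divergence is at most
$$
\frac1{2b+\phi}\left(2\cdot\frac{(2\kappa)^2}{b/2}+\frac{(4\kappa)^2}{\phi/2}\right)=\frac{16\kappa^2}{b\phi}=O\Big(\frac{\sigma^2\epsilon^2}{W\beta^3}\Big),
$$
since $\kappa=O(\sigma\epsilon/(W\beta))$. Now (7) proves (ii). ∎

### 8.6 Proof of Proposition 8

Give each of the points $1,\dots,s$ mass $\nu/2$, and put the remaining mass on a point $0$. Let $H$ consist of the classifiers $h_i(x)=\mathbf 1\{x=i\}$ for $1\le i\le s$. In instance $i$, the label at point $i$ is 1 with probability $\zeta=2\epsilon/\nu$, and all other labels are 0. Then $h_i$ has error at most $\nu/2$, every other hypothesis has excess error $\nu\zeta=2\epsilon$, and $\Theta\le s$.

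Run a proper learner with budget $n$ on all-zero labels. Let $p_i$ be the probability that it outputs $h_i$, and let $n_i$ be its expected number of queries at $i$. Couple this run with a run on instance $i$, so that the two agree until a query returns 1. The success probability on instance $i$ is then at most $p_i+\zeta n_i$.

Averaging over $i$ gives $3/4\le(1+\zeta n)/s$. Since $s\ge2$, we conclude that $n\ge s/(4\zeta)=s\nu/(8\epsilon)$. ∎
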